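# Optimal Rank Statistics for Approximating $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein and de Frutos approximate an $f$-divergence through the rank of one draw from $\mu$ among $K$ draws from $\nu$. We determine how accurate any approximation of this kind can be. On the line, with regularity measured in the quantile domain, we prove that no finite-valued statistic improves on the classical rank uniformly in $\nu$. The answer changes when the density ratio is $\alpha$-Hölder in the data domain $[0,1)^d$. Put $p=\alpha$ for total variation and $p=2\alpha$ for smooth divergences such as Kullback–Leibler. The best worst-case error of a distribution-free statistic is then $K^{-\min\{p/d,\,1/2\}}$, up to a logarithm when $p=d/2$. It is attained by a single rule with $K+1$ bins, the *shuffled rank*, which converges to the full divergence in every dimension without slicing. Ranking along a projection, or along any other real-valued score, achieves at best $K^{-\min\{p/(2d),\,1/2\}}$. Finally, for smooth divergences and each fixed $\nu$, we identify the optimal error with a random matching cost, up to constants.

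## 1 Introduction

An $f$-divergence is a functional of the density ratio $\mathrm d\mu/\mathrm d\nu$, which is unavailable when both measures are known only through samples. Variational estimators recover the ratio by optimization (Nguyen et al., 2010). Ranks avoid this step. Their law under $\mu=\nu$ is known exactly, so a departure from that law certifies a lower bound on the divergence.

Stein & de Frutos (2026) develop this idea on the line. If the quantile-domain density ratio is $\alpha$-Hölder and $f$ is Lipschitz, their approximation $D^{(K)}_{f,\nu}(\mu)$ has error $O(K^{-\alpha/2})$. For Lipschitz ratios and smooth $f$, the error is $O(K^{-1})$. In $\mathbb R^d$ they average over projections and obtain the sliced divergence in the limit. This is a different quantity: for a shift of the standard Gaussian, it is the Kullback–Leibler (KL) divergence divided by $d$.

Other multivariate ranks exist. Forecast verification sorts points by a pre-rank function (Allen et al., 2024). Optimal transport ranks match the sample to a grid (Chernozhukov et al., 2017; Deb & Sen, 2023), and their convergence has been quantified under regularity assumptions (Ghosal & Sen, 2022). For general targets, however, transport maps are only Hölder stable (Delalande & Mérigot, 2023; OpenAI, 2026). We know of no earlier result giving the best approximation rate over all notions of rank.

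In this paper, we find that rate. A statistic loses little divergence when its value locates the draw from $\mu$. A distribution-free statistic also matches two independent samples, by pairing the points at which it takes the same value. It therefore cannot be more accurate than an optimal matching. The converse is harder, because one labelling, applied to each sample separately, must produce good matchings for all $\nu$ at once.

Our labelling is a without-replacement form of correlated sampling on a tree (Kleinberg & Tardos, 2002; Charikar, 2002). Two earlier works are closest. Li & Anantharam (2019) couple all measures on $\mathbb R^d$ within a constant factor of the optimal cost $|x-y|^p$ when $p<1$, and show that this is impossible for $p\ge1$, $d\ge2$. Their couplings use a continuum of labels. Berger et al. (2022) assign finitely many labels to a set so that replacing one element changes polylogarithmically many assignments. We need exactly $K+1$ labels, control at all spatial scales, and no logarithmic loss.

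### 1.1 Contributions

- We prove that the classical rank is exactly maximin among all finite-valued statistics in the quantile-domain model. Hence the rates of Stein & de Frutos cannot be improved uniformly under their hypotheses (Theorem 2.3, Corollary 2.4).
- We prove lower bounds for all distribution-free statistics in every dimension, and stronger ones for ranks based on a score (Theorem 3.2).
- We construct a ranking that attains the general lower bound without knowledge of $f$, $\alpha$ or $\nu$ (Theorem 3.4, Corollary 3.5). Even on the line, it improves $K^{-\alpha/2}$ to $K^{-\alpha}$ for $\alpha<1/2$ whenever $\nu$ has a bounded density.
- For smooth $f$ and every fixed $\nu$, we characterize the optimal error. In particular, the rate $K^{-1}$ is impossible for the uniform reference in every dimension $d\ge2$ (Theorem 3.7).

**Notation.** Let $K\ge1$, $m:=K+1$ and $[K]:=\{0,\dots,K\}$, with uniform law $U_K$. We work on $\mathcal X:=[0,1)^d$ with the maximum norm $|\cdot|$ and Lebesgue measure $\lambda$. Data in $\mathbb R^d$ can be mapped injectively into $\mathcal X$ without changing any $f$-divergence. The set of atomless probability measures on $\mathcal X$ is $\mathcal P_0$. For $d=1$, $R_\nu$ is the CDF of $\nu$. Constants in $\lesssim$ and $\asymp$ depend only on $f$, $d$ and the exponents involved, unless stated otherwise.

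## 2 Limits of One-Dimensional Rank-Based Approximation

We first define the competitors of the classical rank, in any dimension. Throughout, $f\colon[0,\infty)\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and finite on $(0,\infty)$, with $f(1)=0$. For $\nu\in\mathcal P_0$ and a probability measure $\mu=\rho\nu$, we write $D_{f,\nu}(\mu)=\mathrm D_f(\mu\Vert\nu):=\int f(\rho)\,\mathrm d\nu$.

**Definition 2.1.** A *statistic of order $K$* is a Borel function $A$ of $(X_0,\dots,X_K)$ and an independent random seed, with values in a standard Borel space. Let $Q^A_{\mu|\nu}$ be its law when $X_0\sim\mu$ and $X_1,\dots,X_K\sim\nu$ are independent. Set
$$D^A_{f,\nu}(\mu):=\mathrm D_f\big(Q^A_{\mu|\nu}\,\Vert\,Q^A_{\nu|\nu}\big).$$
We call $A$ *distribution-free* if $Q^A_{\nu|\nu}$ is the same for all $\nu\in\mathcal P_0$.

By data processing, the *gap* $D_{f,\nu}(\mu)-D^A_{f,\nu}(\mu)$ is nonnegative. For $d=1$, the classical rank $\#\{k\ge1:X_k\le X_0\}$ gives $D^{(K)}_{f,\nu}(\mu)$.

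**Definition 2.2.** We say that $f$ has *exponent* $q\in[1,2]$ if there are $c_1,c_2>0$ and a choice of subgradients $f'$ such that, for $s,t\in[\frac12,\frac32]$,
$$f(t)-f'(1)(t-1)\ge c_1|t-1|^q,\qquad f(t)-f(s)-f'(s)(t-s)\le c_2|t-s|^q.\tag{1}$$
For $\alpha\in(0,1]$, let $\mathcal H_\alpha(\nu)$ be the set of probability measures $\rho\nu$ with $|\rho(x)-\rho(y)|\le\frac12|x-y|^\alpha$ on $\mathcal X$. Such $\rho$ take values in $[\frac12,\frac32]$. We put
$$G_\alpha(A,\nu):=\sup_{\mu\in\mathcal H_\alpha(\nu)}\big(D_{f,\nu}(\mu)-D^A_{f,\nu}(\mu)\big),\qquad p:=q\alpha .$$

**Example 2.1.** Total variation (TV) has exponent $1$. Call $f$ *smooth* if it is $\mathcal C^2$ with $f''>0$ on $[\frac12,\frac32]$. Smooth $f$ have exponent $2$. They include the generators of KL, Jensen–Shannon, squared Hellinger and $\chi^2$.

### 2.1 Optimality in the quantile domain

Stein & de Frutos place their assumptions on the function $r$ defined by $\rho=r\circ R_\nu$. Both $D_{f,\nu}(\mu)$ and $D^{(K)}_{f,\nu}(\mu)$ depend on $r$ alone. A statistic that sees the numerical values of the sample might do better, but it cannot do so for all $\nu$.

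**Theorem 2.3 (The classical rank is maximin).** *Let $d=1$, and let $A$ be any statistic of order $K$ with finitely many values. For every continuous probability density $r>0$ on $[0,1]$,*
$$\inf_{\nu\ll\lambda}D^A_{f,\nu}\big((r\circ R_\nu)\,\nu\big)\le D^{(K)}_{f,\lambda}(r\lambda).$$

*Proof.* See Appendix B.2. ∎

**Corollary 2.4.** *Let $f$ have exponent $q$. For every such $A$, there are $\nu\ll\lambda$ and $r\lambda\in\mathcal H_\alpha(\lambda)$ for which the gap at $\mu=(r\circ R_\nu)\nu$ is $\gtrsim K^{-q\alpha/2}$.*

*Proof.* Theorem 3.2(c) below gives such an $r$ for the classical rank. Apply Theorem 2.3 to it. ∎

The cases $q=1$ and $(q,\alpha)=(2,1)$ match the rates $K^{-\alpha/2}$ and $K^{-1}$ in Stein & de Frutos (2026, Thm. 2.5). The proof uses references with no uniform bound on their densities. This leaves room for improvement when regularity is measured in the data domain.

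## 3 Optimal Rank-Based $f$-Divergences in Any Dimension

### 3.1 Lower bounds

**Definition 3.1.** A *ranking* is a Borel rule that labels the points of every $m$-point subset of $\mathcal X$ bijectively by $[K]$. Its statistic is the label of $X_0$ in $\{X_0,\dots,X_K\}$.

A *score rank* is a statistic $A=(\omega,n)$ obtained as follows. An independent random $\omega$ selects a score $\varphi_\omega\colon\mathcal X\to\mathbb R$, and $n\in[K]$ is the rank of $\varphi_\omega(X_0)$ among all $\varphi_\omega(X_k)$, with ties broken at random.

Both kinds are distribution-free by exchangeability, and a ranking has null law $U_K$. The sliced rank-statistic divergence is $D^A_{f,\nu}$ for random linear scores. Nonlinear features and space-filling curves also give score ranks.

**Theorem 3.2 (Lower bounds).** *Let $f$ have exponent $q$, and let $A$ be distribution-free of order $K$. Let $\nu_*$ be uniform on $\{x\in\mathcal X:x_1\notin[\frac13,\frac23)\}$. Then:*

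*(a) $G_\alpha(A,\lambda)\gtrsim K^{-p/d}$;*

*(b) $G_\alpha(A,\nu_*)\gtrsim K^{-1/2}$;*

*(c) if $A$ is a score rank, $G_\alpha(A,\lambda)\gtrsim K^{-p/(2d)}$.*

*Proof.* See Appendix B.3. ∎

These bounds allow infinitely many bins, and they allow $A$ to be designed for the reference in question. Part (b) is consistent with the quantile-domain rate $K^{-1}$, since the hole in the support of $\nu_*$ makes $r$ jump.

### 3.2 The shuffled rank and its approximation properties

Let $\mathcal D_0:=\{\mathcal X\}$. Obtain $\mathcal D_{j+1}$ by halving each cell $C\in\mathcal D_j$ along coordinate $1+(j\bmod d)$ into half-open cells $C^-$ and $C^+$.

**Definition 3.3 (Shuffled rank).** Fix a total order $<_C$ on $[K]$ for every cell $C$. Given an $m$-point set, let $n_C$ be its number of points in $C$. Pass the labels down the tree by
$$L_{\mathcal X}:=[K],\qquad L_{C^-}:=\{\text{the }n_{C^-}\text{ smallest elements of }L_C\text{ under }<_C\},\qquad L_{C^+}:=L_C\setminus L_{C^-}.$$
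Then $|L_C|=n_C$. Each point is eventually alone in its cell and receives the one label there.

If $d=1$ and every $<_C$ is the natural order, this is the classical rank. Sampling noise then displaces a typical label by about $\sqrt K$ positions. With independent orders, the labels that cross a cut are spread over the subcells on the other side, so they do not push the remaining labels along.

To state the rates, put
$$\varepsilon_K(p,d):=\begin{cases}K^{-p/d},&p<d/2,\\ K^{-1/2}\log(K+1),&p=d/2,\\ K^{-1/2},&p>d/2.\end{cases}$$

**Theorem 3.4 (Convergence of the shuffled rank).** *For each $K$, draw the orders $<_C$ independently and uniformly. There is an event of probability at least $1-1/m$, not depending on $f,\alpha,\mu,\nu$, with the following property. If the orders are fixed in this event, the resulting rankings $A_K$ satisfy, for all $\nu\in\mathcal P_0$:*

*(a) $D^{A_K}_{f,\nu}(\mu)\to D_{f,\nu}(\mu)$ as $K\to\infty$, for every $f$ and every $\mu\ll\nu$;*

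*(b) $G_\alpha(A_K,\nu)\lesssim\varepsilon_K(p,d)$ whenever $f$ has exponent $q$;*

*(c) if $\operatorname{supp}\nu$ is covered by at most $\Lambda h^{-d_0}$ balls of radius $h$ for every $h\le1$, then (b) holds with $\varepsilon_K(p,d_0)$ and a constant depending also on $\Lambda$ and $d_0$.*

*Proof.* See Appendix B.4. ∎

**Corollary 3.5 (Minimax rates).** *Let $f$ have exponent $q$. Over statistics of order $K$,*
$$\inf_{A\text{ distribution-free}}\ \sup_{\nu\in\mathcal P_0}G_\alpha(A,\nu)\asymp K^{-\min\{p/d,\,1/2\}}\qquad(p\ne d/2),$$
$$\inf_{A\text{ score rank}}\ \sup_{\nu\in\mathcal P_0}G_\alpha(A,\nu)\asymp K^{-\min\{p/(2d),\,1/2\}}.$$
*For $p=d/2$, the first quantity lies between constant multiples of $K^{-1/2}$ and $K^{-1/2}\log(K+1)$.*

*Proof.* See Appendix B.5. ∎

Thus, for $p<d/2$, a score rank needs the square of the number of reference draws that the shuffled rank needs.

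| Setting | Best score rank | Shuffled rank (optimal) |
|---|---|---|
| TV, $d=1$, $\alpha<1/2$ | $K^{-\alpha/2}$ | $K^{-\alpha}$ |
| TV, $d=1$, $\alpha>1/2$ | $K^{-\alpha/2}$ | $K^{-1/2}$ |
| TV, $d\ge3$, $\alpha=1$ | $K^{-1/(2d)}$ | $K^{-1/d}$ |
| KL, $d\ge5$, $\alpha=1$ | $K^{-1/d}$ | $K^{-2/d}$ |

**Example 3.1 (Comparison on the line).** Let $r$ be $\alpha$-Hölder and $f$ Lipschitz on its range, as in Stein & de Frutos (2026, Thm. 2.5). If $\nu$ has a bounded density, then $r\circ R_\nu$ is $\alpha$-Hölder. By Lemma B.1(a) and (8), the shuffled rank has gap $O(\varepsilon_K(\alpha,1))$. This is polynomially smaller than $K^{-\alpha/2}$ for every $\alpha<1$.

**Remark 3.6 (Empirical estimation).** From $N$ draws of $\mu$ and $M\ge K$ draws of $\nu$, form $B=\min\{N,\lfloor M/K\rfloor\}$ disjoint blocks. For any ranking, the histogram of the $B$ labels has expected $\ell^1$ error at most $\sum_n(Q^A_{\mu|\nu}(n)/B)^{1/2}\le\sqrt{m/B}$. If $f$ is $L_f$-Lipschitz on $[0,m]$, the plug-in estimate of $D^A_{f,\nu}(\mu)$ therefore has expected error at most
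$$L_f\big(\sqrt{m/N}+m\sqrt{2/M}\big).$$
In every dimension, this is below the univariate bound of Stein & de Frutos (2026, Thm. 2.6).

### 3.3 The optimal error for a fixed reference

For independent $Y_k,Y_k'\sim\nu$, define the *matching cost*
$$T_p(\nu):=\mathbb E\min_\tau\frac1m\sum_{k=0}^K|Y_k-Y'_{\tau(k)}|^p,$$
where $\tau$ ranges over the permutations of $[K]$.

**Theorem 3.7 (Matching characterization).** *Let $f$ be smooth. Uniformly in $K$ and $\nu\in\mathcal P_0$,*
$$\inf_{A\text{ distribution-free}}G_\alpha(A,\nu)\asymp T_{2\alpha}(\nu).$$
*For $\alpha=1$, the lower bound already holds for one of $d$ fixed affine density ratios.*

*Proof.* See Appendix B.6. ∎

For $\nu=\lambda$ and $\alpha=1$, Lemma A.4 gives the rates $K^{-1}$ for $d=1$, $K^{-1}\log(K+1)$ for $d=2$, and $K^{-2/d}$ for $d\ge3$. Further smoothness of the ratio does not help.

The ranking that attains Theorem 3.7 depends on $\nu$ and $\alpha$. The dependence on $\alpha$ cannot be removed.

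**Corollary 3.8 (No statistic is best at every regularity).** *Let $d=1$, let $f$ be smooth, and let $\alpha<1/2$. Every distribution-free $A$ of order $K$ satisfies*
$$G_\alpha(A,\lambda)\,G_1(A,\lambda)^{1-2\alpha}\gtrsim K^{-(1-\alpha)}.$$

*Proof.* See Appendix B.6. ∎

Hence a statistic with the classical rate $K^{-1}$ for Lipschitz ratios has error $\gtrsim K^{-\alpha}$ for $\alpha$-Hölder ratios. For $\alpha<1/4$, the shuffled rank achieves $K^{-2\alpha}$.

## 4 Conclusions, Future Work, and Limitations

The classical rank is optimal in the quantile-domain model. Under data-domain regularity, reshuffling the labels in each dyadic cell gives the optimal worst-case exponent and recovers the full divergence in every dimension.

A logarithmic gap remains at $p=d/2$. The logarithm cannot always be dropped: for smooth $f$, $d=2$ and $\alpha=1/2$, Theorem 3.7 and Lemma A.4 give a lower bound of order $\sqrt{\log(K+1)/K}$.

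Our lower bounds concern the approximation error at resolution $K$, and do not bound the risk of arbitrary divergence estimators. We do not prove monotonicity in $K$, although a running maximum restores it. We have not optimized constants or run experiments. Explicit orders $<_C$ and a differentiable relaxation for generative training are left for future work.

## Appendix

Appendix A collects the classical tools, and Appendix B contains the proofs.

## A Well-known results

**Lemma A.1** (Hoeffding, 1963). *In a finite population, let $Z$ be the size of the intersection of a fixed $k$-set with a uniformly random subset of relative size $\theta$. Then $\mathbb Ee^{t(Z-k\theta)}\le e^{t^2k/8}$ for all $t\in\mathbb R$.*

**Lemma A.2** (Ramsey, 1930). *If the $m$-subsets of $\mathbb N$ are coloured with finitely many colours, some infinite set has all its $m$-subsets of one colour.*

**Lemma A.3** (see Milne, 1980). *There is a surjection $\Gamma\colon[0,1]\to[0,1]^d$ with $|\Gamma(t)-\Gamma(t')|\lesssim|t-t'|^{1/d}$.*

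**Lemma A.4** (Ajtai et al., 1984; see Ambrosio et al., 2019). *The cost $T_2(\lambda)$ is of order $m^{-1}$ for $d=1$, $m^{-1}\log m$ for $d=2$, and $m^{-2/d}$ for $d\ge3$. For $d=2$, $T_1(\lambda)\asymp(m^{-1}\log m)^{1/2}$.*

The last lemma follows from the completeness of the unordered sample (Halmos, 1946; Lehmann & Stein, 1949). We include the argument.

**Lemma A.5.** *Let $A$ be distribution-free and let $X_0,\dots,X_K$ be i.i.d. with law $\nu\in\mathcal P_0$. Then $A$ is independent of $S:=\frac1m\sum_k\delta_{X_k}$.*

*Proof.* Let $\pi$ be the common null law and fix a Borel set $B$. Let $\kappa$ be the symmetrization of
$$x\mapsto\mathbb P\big(A\in B\mid (X_0,\dots,X_K)=x\big)-\pi(B).$$
By homogeneity, $\int\kappa\,\mathrm d\eta^{\otimes m}=0$ for every finite atomless measure $\eta$. Take $\eta=\sum_kt_k1_{E_k}\nu$ with Borel sets $E_k$ and $t_k>0$. The coefficient of $t_0\cdots t_K$ gives $\int_{E_0\times\dots\times E_K}\kappa\,\mathrm d\nu^{\otimes m}=0$. Hence $\kappa=0$ almost everywhere, which says that $\mathbb P(A\in B\mid S)=\pi(B)$. ∎

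## B Proofs of theorems

Subtracting $f'(1)(t-1)$ from $f$ changes none of our divergences. We therefore assume $f'(1)=0$ and $f\ge0$.

### B.1 The spread of a statistic

Let $X_0,\dots,X_K$ be i.i.d. with law $\nu$. Let $(X_0',\dots,X_K')$ be a conditionally independent copy of this sample given $A$. Write $S,S'$ for the two empirical measures, $X:=X_0$ and $X':=X_0'$. Define the *spread*
$$\sigma_p(A,\nu):=\mathbb E|X-X'|^p .$$
For $\mu=\rho\nu$, we have $Q^A_{\mu|\nu}(B)=\mathbb E[\rho(X)1_B(A)]$. Consequently,
$$D^A_{f,\nu}(\mu)=\mathbb Ef(\rho_A),\qquad\rho_A:=\mathbb E[\rho(X)\mid A].\tag{2}$$

**Lemma B.1.**

*(a) If $f$ has exponent $q$, then $G_\alpha(A,\nu)\le c_2\,\sigma_p(A,\nu)$. If $\rho$ is $\alpha$-Hölder with constant $H$ and $f$ is $L_f$-Lipschitz on its range, the gap is at most $L_fH\sigma_\alpha(A,\nu)$.*

*(b) If $A$ is distribution-free, then $S'$ is independent of $(X_0,\dots,X_K,A)$. Given $(S,S')$, the points $X$ and $X'$ have laws $S$ and $S'$.*

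*(c) For a ranking, $\sigma_p(A,\nu)=\frac1m\sum_n\mathbb E|X_{(n)}-X'_{(n)}|^p$, where $X_{(n)}$ and $X'_{(n)}$ carry the label $n$ in two independent samples.*

*Proof.* (a) By (2), the gap equals
$$\mathbb E\big[f(\rho(X))-f(\rho_A)-f'(\rho_A)(\rho(X)-\rho_A)\big],\tag{3}$$
since the last term has mean zero. As $\rho_A=\mathbb E[\rho(X')\mid X,A]$, Jensen's inequality gives
$$\mathbb E|\rho(X)-\rho_A|^q\le\mathbb E|\rho(X)-\rho(X')|^q.$$
Now use (1). In the Lipschitz case, bound the gap by $L_f\,\mathbb E|\rho(X)-\rho_A|$ instead.

(b) Given $(X_0,\dots,X_K,A)$, the law of $S'$ is the law of $S$ given $A$. By Lemma A.5, this is the unconditional law of $S$, which proves the independence. Hence the law of $X$ given $(S,S')$ equals its law given $S$, and this is $S$ by exchangeability. The claim for $X'$ is symmetric.

(c) We have $X=X_{(A)}$ and $X'=X'_{(A)}$. The variables $A,S,S'$ are independent, and $A\sim U_K$. ∎

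### B.2 Proof of Theorem 2.3

Reducing an arbitrary rule to a comparison-based one by Ramsey's theorem is a known device (Moran et al., 1985; Berger et al., 2022).

Let $\lambda_i$ be uniform on $J_i:=[1-2^{-i},1-2^{-i-1})$, $i\ge0$. For $E=\{i_0<\dots<i_K\}$ and a permutation $\tau$ of $[K]$, let $P_{E,\tau}$ be the law of $A$ for independent $X_k\sim\lambda_{i_{\tau(k)}}$.

Fix $L\ge m$. Partition the simplex of laws of $A$ into finitely many pieces of $\ell^1$-diameter at most $1/L$. Colour $E$ by the tuple of pieces containing $(P_{E,\tau})_\tau$. Lemma A.2 gives a set $F$ of $L$ indices and laws $P_\tau$ such that
$$\|P_{E,\tau}-P_\tau\|_1\le1/L\qquad\text{for all }m\text{-subsets }E\subset F\text{ and all }\tau.$$
Put $\nu:=\frac1L\sum_{i\in F}\lambda_i$ and $\mu:=(r\circ R_\nu)\nu$.

Let $\bar r$ be obtained by averaging $r$ over the $L$ consecutive intervals of length $1/L$. Then $\bar\mu:=(\bar r\circ R_\nu)\nu$ is a mixture of the $\lambda_i$. Draw the sample from $\bar\mu\otimes\nu^{\otimes K}$, and let $\tau$ be its vector of ranks.

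Two points share an interval $J_i$ with probability at most $\binom m2/L$. Otherwise, conditionally on the intervals containing the points, the law of $A$ is $P_{E,\tau}$. Passing from $\bar\mu$ to $\mu$ changes the laws of $A$ and of $\tau$ by at most $\|r-\bar r\|_{L^1}$ each. Thus, with $X_0\sim\mu$,
$$\big\|Q^A_{\mu|\nu}-\mathbb EP_\tau\big\|_1\le\frac{1+m^2}{L}+2\|r-\bar r\|_{L^1}.$$
The right-hand side tends to zero as $L\to\infty$. The same bound holds for $r\equiv1$.

The reference points are exchangeable. So, given the classical rank $\tau(0)=n$, the permutation $\tau$ is uniform among those with $\tau(0)=n$. Let $W(n,\cdot)$ be the average of $P_\tau$ over these permutations, and let $Q^{(K)}_{\mu|\nu}$ be the law of the classical rank. We have shown that the distance between the pairs
$$\big(Q^A_{\mu|\nu},\,Q^A_{\nu|\nu}\big)\qquad\text{and}\qquad\big(Q^{(K)}_{\mu|\nu}W,\ U_KW\big)$$
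tends to zero. Both lie in the compact set of pairs $(P,P')$ with $(\min r)P'\le P\le(\max r)P'$, on which $\mathrm D_f$ is uniformly continuous. By data processing, the divergence of the second pair is at most $D^{(K)}_{f,\nu}(\mu)=D^{(K)}_{f,\lambda}(r\lambda)$. Let $L\to\infty$. ∎

### B.3 Proof of Theorem 3.2

We use the random-sign perturbations familiar from nonparametric testing (Ingster & Suslina, 2003). The references $\lambda$ and $\nu_*$ correspond to the usual hard examples for empirical Wasserstein rates (Fournier & Guillin, 2015).

**Lemma B.2.** *There is $\kappa_0=\kappa_0(f,d)\in(0,1)$ with the following property. Let $\nu=\lambda$, and divide $\mathcal X$ into cubes of side $h$, where $1/h$ is an integer. If $X$ and $X'$ lie in the same cube with probability at most $\kappa_0$, then $G_\alpha(A,\lambda)\gtrsim h^p$.*

*Proof.* Give each cube a sign, and on that cube put $g(x):=\pm\prod_i\sin(2\pi x_i/h)$. Then $|g|\le1$, $\int g\,\mathrm d\lambda=0$ and $\int g^2\,\mathrm d\lambda=2^{-d}$. Since $g$ vanishes on all faces, it is $2\pi d/h$-Lipschitz, and so
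$$|g(x)-g(y)|\le2\pi d\,(|x-y|/h)^\alpha.$$
Thus $\mu:=(1+\delta g)\lambda$ belongs to $\mathcal H_\alpha(\lambda)$ for $\delta:=h^\alpha/(4\pi d)$.

By (1) and $|g|^q\ge g^2$, we have $D_{f,\lambda}(\mu)\ge c_12^{-d}\delta^q$. By (1), (2) and conditional independence,
$$D^A_{f,\lambda}(\mu)\le c_2\delta^q\,\mathbb E\big|\mathbb E[g(X)\mid A]\big|^q\le c_2\delta^q\big(\mathbb E[g(X)g(X')]\big)^{q/2}.$$
Averaging over independent uniform signs removes the contribution of distinct cubes. Hence some choice of signs has $\mathbb E[g(X)g(X')]\le\kappa_0$. If $c_2\kappa_0^{q/2}\le c_12^{-d-1}$, the gap is at least $c_12^{-d-1}\delta^q$. ∎

**Part (a).** The point $X'$ is an atom of $S'$, which is independent of $X$ by Lemma B.1(b). So $X$ and $X'$ share a cube with probability at most $mh^d$. Apply Lemma B.2 with $1/h=\lceil(m/\kappa_0)^{1/d}\rceil$.

**Part (b).** Let $B_0$ and $B_1$ be the lower and upper slabs of $\nu_*$, and put $\delta:=1/12$. Let $\rho=1-\delta$ on $B_0$ and $\rho=1+\delta$ on $B_1$, with $\rho$ affine in $x_1$ between them. Then $\rho\nu_*\in\mathcal H_\alpha(\nu_*)$. With $\theta:=\mathbb P(X\in B_1\mid A)$, the gap is $\mathbb E\Phi(\theta)$, where
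$$\Phi(t):=tf(1+\delta)+(1-t)f(1-\delta)-f\big(1+(2t-1)\delta\big).$$
This function is concave, vanishes at $0$ and $1$, and has $\Phi(\frac12)\ge c_1\delta^q$. Therefore $\Phi(t)\ge c_1\delta^q\cdot2t(1-t)$. By Lemma B.1(b),
$$\mathbb E[2\theta(1-\theta)]=\mathbb E|1_{B_1}(X)-1_{B_1}(X')|\ge\mathbb E|S(B_1)-S'(B_1)|.$$
The last difference is an average of $2m$ independent uniform signs, so its expected absolute value is $\gtrsim m^{-1/2}$.

**Part (c).** Break ties with i.i.d. uniform variables. Given $\omega$, $X_0$ and the tie-breaker of $X_0$, the rank is binomial with $K$ trials. It therefore equals $n$ with probability at most
$$\beta_n:=\max_{u\in[0,1]}\binom Knu^n(1-u)^{K-n}.$$
Given $\omega$ alone, the rank is uniform. By Bayes' rule, the density of $X$ given $A=(\omega,n)$ is at most $m\beta_n$. Hence $X$ and $X'$ share a cube with probability at most $h^d\sum_n\beta_n$.

Stirling's formula gives $\beta_n\lesssim\sqrt{K/(n(K-n))}$ for $0<n<K$, so $\sum_n\beta_n\lesssim\sqrt K$. Lemma B.2 thus applies with some $h\asymp K^{-1/(2d)}$. ∎

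### B.4 Proof of Theorem 3.4

We first prove a stability estimate that holds simultaneously for all pairs of point sets. For two $m$-point sets $x$ and $x'$, primes denote the quantities belonging to $x'$. Put
$$\Delta_j:=\sum_{C\in\mathcal D_j}|n_C-n'_C|,\qquad \ell_j:=\sum_{C\in\mathcal D_j}\log\big((1+n_C)(1+n'_C)\big),\qquad H_j:=\sum_{i=0}^{j}\ell_i .$$
Let $s_j$ be the number of labels $n$ for which $x_{(n)}$ and $x'_{(n)}$ lie in different cells of $\mathcal D_j$.

**Lemma B.3 (Uniform stability).** *With probability at least $1-1/m$ over the orders, for all $x,x'$ and all $j\ge0$,*
$$s_{j+1}\le s_j+\Delta_{j+1}+2\sqrt{s_jH_j}.\tag{4}$$

*Proof.*

1. *Labels separated at one cell.* Let $I_C:=L_C\cap L'_C$, so that $s_j=\sum_{C\in\mathcal D_j}|L_C\setminus I_C|$. The sets $I_C\cap L_{C^-}$ and $I_C\cap L'_{C^-}$ are both initial segments of $(I_C,<_C)$. If their sizes are $a_C$ and $a'_C$, exactly $|a_C-a'_C|$ labels of $I_C$ are sent to different children. Thus
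$$s_{j+1}-s_j=\sum_{C\in\mathcal D_j}|a_C-a'_C|.$$
Put $\theta_C:=n_{C^-}/n_C$, with $0/0:=0$, and $\xi_C:=a_C-\theta_C|I_C|$. Define $\theta'_C$ and $\xi'_C$ in the same way. If $I_C\neq\emptyset$, then
$$n_C(\theta_C-\theta'_C)=(1-\theta'_C)(n_{C^-}-n'_{C^-})-\theta'_C(n_{C^+}-n'_{C^+}).$$
Since $|I_C|\le n_C$, it follows that
$$s_{j+1}-s_j\le\Delta_{j+1}+\sum_{C\in\mathcal D_j}|\xi_C|+\sum_{C\in\mathcal D_j}|\xi'_C|.\tag{5}$$

2. *Concentration for one pair.* The quantities in (5) depend on $x,x'$ only through their count vectors on $\mathcal D_{j+1}$. Fix these vectors and condition on the orders at levels less than $j$. This fixes $s_j$ and all $L_C,L'_C$ with $C\in\mathcal D_j$.

   The sets $L_{C^-}$ are then independent uniform subsets of the $L_C$, of relative sizes $\theta_C$. Since $|L_{C^-}|=\theta_C|L_C|$,
$$-\xi_C=|(L_C\setminus I_C)\cap L_{C^-}|-\theta_C|L_C\setminus I_C|.$$
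For any fixed signs, Lemma A.1 therefore gives $\mathbb E\exp(t\sum_C\pm\xi_C)\le e^{t^2s_j/8}$. Hence $\sum_C\pm\xi_C>\sqrt{s_jH_j}$ has probability at most $e^{-2H_j}$. This also holds if $s_j=0$, when all $\xi_C$ vanish.

   Only cells with $n_Cn'_C>0$ contribute. Each adds at least $\log4$ to $H_j$, so at most $e^{H_j/2}$ sign patterns are needed. Moreover, $\prod_{C\in\mathcal D_i}(1+n_C)\ge m+1$ at each level $i$, which gives $e^{H_j/2}\ge(m+1)^{j+1}$. Consequently,
$$\mathbb P\Big(\sum_{C\in\mathcal D_j}|\xi_C|>\sqrt{s_jH_j}\Big)\le e^{-3H_j/2}\le(m+1)^{-(j+1)}e^{-H_j}.\tag{6}$$

3. *All pairs.* Generate a count vector on $\mathcal D_{j+1}$ from the root down, choosing each $n_{C^-}$ uniformly in $\{0,\dots,n_C\}$. A given vector has probability $\prod_{i\le j}\prod_{C\in\mathcal D_i}(1+n_C)^{-1}$. Hence $e^{-H_j}$ sums to $1$ over ordered pairs of count vectors.

   Summing (6) over these pairs and over $j$ gives a total failure probability of at most $\sum_{j\ge0}(m+1)^{-(j+1)}=1/m$. Exchanging $x$ and $x'$ preserves $s_j$ and $H_j$, so the same event controls $\sum_C|\xi'_C|$. Now (5) gives (4). ∎

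Fix orders for which (4) holds. Let $p\in(0,2]$, $\gamma:=2^{-p/d}$ and $\eta:=(1-\gamma)/2$. The sum $\Sigma:=\sum_j\gamma^js_j$ is finite, and $s_0=0$. By (4),
$$s_{j+1}\le(1+\eta)s_j+\Delta_{j+1}+H_j/\eta .$$
Multiply by $\gamma^{j+1}$ and sum over $j$. Using $\gamma(1+\eta)\le1-\eta$ and $\sum_j\gamma^jH_j=(2\eta)^{-1}\sum_j\gamma^j\ell_j$, we obtain
$$\Sigma\le\eta^{-3}\sum_{j\ge0}\gamma^j(\Delta_j+\ell_j).$$
Two points first separated at level $j\ge1$ have distance at most $2^{-\lfloor(j-1)/d\rfloor}\le2^{1-j/d}$. Therefore
$$\sum_{n=0}^K|x_{(n)}-x'_{(n)}|^p\le2^p\,\Sigma\lesssim\sum_{j\ge0}2^{-jp/d}(\Delta_j+\ell_j).\tag{7}$$

Now let $x,x'$ be independent samples from $\nu$. The remaining estimate is the dyadic summation of Dudley (1969) and Fournier & Guillin (2015). With $v:=m\nu(C)$,
$$\mathbb E|n_C-n'_C|\le\min\{2v,\sqrt{2v}\},\qquad\mathbb E\log(1+n_C)\le\log(1+v)\le\min\{v,\sqrt v\}.$$
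Let $\mathcal N_j$ be the number of cells of $\mathcal D_j$ with positive mass. Cauchy–Schwarz gives $\mathbb E(\Delta_j+\ell_j)\le4\min\{m,\sqrt{m\mathcal N_j}\}$. By (7) and Lemma B.1(c),
$$\sigma_p(A_K,\nu)\lesssim\sum_{j\ge0}2^{-jp/d}\min\big\{1,\sqrt{\mathcal N_j/m}\big\}.$$

We always have $\mathcal N_j\le2^j$. Under the hypothesis of (c), $\mathcal N_j\le6^d\Lambda2^{jd_0/d}$, because a ball of radius $2^{-j/d}$ meets at most $6^d$ cells of $\mathcal D_j$. Splitting the sum where $2^{jd_0/d}$ passes $m$ yields
$$\sigma_p(A_K,\nu)\lesssim\varepsilon_K(p,d_0),\tag{8}$$
and $d_0=d$ is admissible for every $\nu$. Lemma B.1(a) now proves (b) and (c).

For (a), let $\mu=\rho\nu$. For every Lipschitz function $g$,
$$\mathbb E|\rho_{A_K}-\rho(X)|\le2\|\rho-g\|_{L^1(\nu)}+\operatorname{Lip}(g)\,\sigma_1(A_K,\nu).$$
Lipschitz functions are dense in $L^1(\nu)$, so (8) shows that $\rho_{A_K}\to\rho(X)$ in law. Since $f$ is nonnegative and lower semicontinuous, $\liminf_K\mathbb Ef(\rho_{A_K})\ge D_{f,\nu}(\mu)$. Jensen's inequality gives $\mathbb Ef(\rho_{A_K})\le D_{f,\nu}(\mu)$ for each $K$. The claim follows from (2). ∎

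### B.5 Proof of Corollary 3.5

Theorem 3.2 gives all the lower bounds, and Theorem 3.4 gives the upper bound for distribution-free statistics. It remains to exhibit a score.

Take $\Gamma$ from Lemma A.3 and put $\varphi(x):=\min\Gamma^{-1}(\{x\})$. This map is lower semicontinuous and satisfies $\Gamma\circ\varphi=\mathrm{id}$, so sorting by $\varphi$ defines a ranking $A$.

The values $\varphi(X)$ and $\varphi(X')$ are order statistics of two independent samples, with a common uniform index. If $\hat R$ and $\hat R'$ are the empirical CDFs of the scores, then
$$\mathbb E|\varphi(X)-\varphi(X')|=\mathbb E\int_0^1|\hat R(t)-\hat R'(t)|\,\mathrm dt\le m^{-1/2}.$$
Hence
$$\sigma_p(A,\nu)\lesssim\mathbb E|\varphi(X)-\varphi(X')|^{p/d}\le m^{-\min\{p/d,\,1\}/2}$$
for every $\nu\in\mathcal P_0$. Apply Lemma B.1(a). ∎

### B.6 Proofs of Theorem 3.7 and Corollary 3.8

1. *The gap controls the spread.* For smooth $f$ and $\rho\nu\in\mathcal H_\alpha(\nu)$, formula (3) bounds the gap below by a constant times
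$$\mathbb E(\rho(X)-\rho_A)^2=\tfrac12\,\mathbb E(\rho(X)-\rho(X'))^2.$$
We choose $\rho$ at random, using a standard form of the snowflake embedding of Assouad (1983). Let $i$ be uniform on $\{1,\dots,d\}$. For $\alpha=1$, put $g(x):=x_i$. For $\alpha<1$, take independent uniform phases $\vartheta_j$ and put
$$g(x):=\sum_{j\ge0}2^{-j\alpha}\cos(2^jx_i+\vartheta_j).$$
In both cases, with $t:=|x-y|$ and a constant $c_\alpha$,
$$|g(x)-g(y)|\le c_\alpha t^\alpha,\qquad\mathbb E_g\,(g(x)-g(y))^2\gtrsim t^{2\alpha}.$$
This is immediate for $\alpha=1$. For $\alpha<1$, the first bound follows from $\sum_j2^{-j\alpha}\min\{2,2^jt\}\lesssim t^\alpha$. For the second, $|x_i-y_i|=t$ with probability at least $1/d$. On this event, the second moment over the phases is $\sum_j4^{-j\alpha}(1-\cos2^jt)$, and the term with $2^jt\in(\frac12,1]$ suffices.

   The function $\rho:=1+(g-\int g\,\mathrm d\nu)/(2c_\alpha)$ always gives an element of $\mathcal H_\alpha(\nu)$. Averaging over $g$ yields
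$$G_\alpha(A,\nu)\gtrsim\sigma_{2\alpha}(A,\nu).\tag{9}$$
For $\alpha=1$, the average involves only $d$ affine ratios.

2. *Lower bound in Theorem 3.7.* By Lemma B.1(b), the conditional law of $(X,X')$ is a coupling of the independent empirical measures $S$ and $S'$. By Birkhoff's theorem, its cost is at least that of the best permutation. Thus $\sigma_p(A,\nu)\ge T_p(\nu)$ for every $p>0$, and (9) applies.

3. *Upper bound in Theorem 3.7.* Let $p=2\alpha$. By averaging, there are points $y_0,\dots,y_K$ with
$$\mathbb E\min_\tau\frac1m\sum_k|X_k-y_{\tau(k)}|^p\le T_p(\nu).$$
Label each point set by an optimal assignment to these points. To make the choice unique, list the set lexicographically and take the first minimizing permutation. This is an optimal transport rank for the cost $|x-y|^p$. By exchangeability, $\mathbb E|X-y_A|^p\le T_p(\nu)$. Since $p\le2$, it follows that $\sigma_p(A,\nu)\le4T_p(\nu)$. Lemma B.1(a) completes the proof.

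4. *Corollary 3.8.* Let $d=1$ and $\nu=\lambda$. The matching cost with $p=1$ is at least the absolute difference of the two sample means, so $\sigma_1\ge T_1(\lambda)\gtrsim K^{-1/2}$. Since $2\alpha<1<2$, Hölder's inequality gives
$$\sigma_1^{\,2-2\alpha}\le\sigma_{2\alpha}\,\sigma_2^{\,1-2\alpha}.$$
Apply (9) with the exponents $\alpha$ and $1$. ∎
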